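# Provable Imbalance Reversal: Constant-Step Gradient Descent Factorizes Rectangular Matrices at a Condition-Number-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of gradient descent (GD) from an unbalanced initialization keep the step size small enough that the large factor stays large. We ask what happens when the step size is too large for this, and find that the two factors can trade places. Let $A\in\mathbb R^{m\times n}$ have rank $r$ and condition number $\kappa$. Start from $X_0=c\Psi$ and $Y_0=0$, where $\Psi$ is a random orthonormal frame of width $d\ge r$ and $c$ is a large random scale. We identify a universal constant $\gamma_*\approx3.2603$ such that the fixed step size $\gamma_*/c^2$ reverses the imbalance in all $r$ directions. The factor that started at zero then spans the row space of $A$ and has condition number $O(r)$. Consequently, with probability $0.99$, plain GD reaches relative error $\epsilon$ in $O(\log\kappa+r^2\log\frac m\epsilon)$ iterations, without momentum, preconditioning or a schedule. Earlier bounds for GD and Nesterov's method are polynomial in $\kappa$. We also give an instance on which this step size needs $O(\log\kappa)$ iterations and every stable step size needs $\Omega(\kappa)$.

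## 1 Introduction

Low-rank matrix factorization is a standard model for studying how first-order methods cope with nonconvexity and ill-conditioning. Given a rank-$r$ matrix $A\in\mathbb R^{m\times n}$ and a width $d\ge r$, the problem is
$$\min_{X\in\mathbb R^{m\times d},\,Y\in\mathbb R^{n\times d}}\ \tfrac12\|XY^\top-A\|_F^2. \tag{1}$$
Write $\kappa=\sigma_1(A)/\sigma_r(A)$. From small random initialization, Ye and Du (2021) and Jiang et al. (2023) prove iteration bounds for GD that scale as $\kappa^4$ and $\kappa^3$. Ward and Kolda (2023) reach $\kappa^2$ for alternating GD (AltGD) by making one factor a large sketch of $A$. Xu et al. (2024) take $X_0=cA\Phi$ and $Y_0=0$, with $\Phi$ Gaussian, and prove bounds of $O(\kappa^2\log\frac1\epsilon)$ for GD and $O(\kappa\log\frac1\epsilon)$ for Nesterov's accelerated gradient (NAG).

In the last analysis the step size is below the stability limit $2/\|X_0\|^2$ and $X_t$ hardly moves. The large factor must therefore have the right column space from the start, and its condition number sets the rate. A sketch has the right column space but inherits the conditioning of $A$. A narrow random orthonormal frame is perfectly conditioned but has the wrong column space. To get both properties, Xu et al. orthonormalize the sketch before training (their Corollary 2). This suggests two questions.

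Q1: *Can a step size beyond the stability limit make the large factor and the zero factor trade places?*

Q2: *Can GD in this way produce a factor that is both aligned and well conditioned, and so avoid polynomial dependence on $\kappa$?*

• **Main Results.** The answer to both questions is yes. We start from a scaled orthonormal frame and use about $1.63$ times the largest stable step size. Each singular direction of $Y_t$ grows geometrically until it triggers a spike in the loss. Its initial size determines when the spike occurs, while the step size sets the scale at which it ends. Ill-conditioning thus costs only a delay of $O(\log\kappa)$ steps. Our step size is chosen so that the imbalance changes sign exactly once during each spike. Afterwards GD converges linearly at a rate independent of $\kappa$ (Theorem 1). With stable step sizes, the same initialization can require $\Omega(\kappa)$ iterations at every scale (Theorem 2).

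To our knowledge, this is the first bound for constant-step GD on (1) that is subpolynomial in $\kappa$ and logarithmic in $1/\epsilon$. It improves on every earlier entry of Table 1 once $\kappa\gg r^2\log m$.

**Table 1.** Bounds at constant failure probability, with $\alpha=d/(d-r+1)$.

| Algorithm | Initialization | Iterations |
|---|---|---|
| GD (Jiang et al., 2023) | small random | $O(\kappa^3\log\frac1\epsilon)$ |
| AltGD (Ward and Kolda, 2023), GD (Xu et al., 2024) | sketch | $O(\alpha^2\kappa^2\log\frac1\epsilon)$ |
| NAG (Xu et al., 2024) | sketch | $O(\alpha\kappa\log\frac1\epsilon)$ |
| GD (Ma et al., 2021) | spectral | $O(\kappa\log\frac1\epsilon)$ |
| GD (Corollary 1) | random orthonormal | $O(\log\kappa+r^2\log\frac m\epsilon)$ |

• **Additional Related Work.** Rates free of $\kappa$ are known for methods that modify the gradient by a matrix operation. Examples are ScaledGD (Tong et al., 2021; Li et al., 2024) and, for symmetric factorization, Muon (Ma et al., 2026). The last paper lists an $\Omega(\kappa\log\frac1\epsilon)$ bound for GD in the symmetric case as folklore. For logistic regression, large constant steps give acceleration by a different mechanism (Wu et al., 2024).

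The spike we use is the *catapult* of Lewkowycz et al. (2020). Wang et al. (2022) show that step sizes up to about twice the stability limit balance the factors, and Ghosh et al. (2025) study balancing in deep linear networks. Beneventano and Woodworth (2025) and Liang and Montúfar (2025) analyze scalar factorization at large steps. The latter also use a planar reduction and a decoupling under orthogonality conditions. The scalar recursions (5) are standard in this literature, and the construction in Lemma 1 is Hadamard's graph transform. Our contributions are the step size at which all directions reverse, its use as a preconditioner, and the analysis of a misaligned initialization that does not decouple.

• **Notations.** We write $\|\cdot\|$ for the spectral norm, and $\operatorname{cond}(\cdot)$ for the ratio of the extreme nonzero singular values. Column and row spaces are $\operatorname{col}(\cdot)$ and $\operatorname{row}(\cdot)$. The letters $a$ and $C$ denote small and large positive universal constants, which may change between occurrences. The symbols $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide only universal constants.

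## 2 Results for Matrix Factorization

Let $r\le d\le m$, and let $\Psi\in\mathbb R^{m\times d}$ have orthonormal columns. We initialize
$$X_0=c\Psi,\qquad Y_0=0. \tag{2}$$
With residual $R_t=X_tY_t^\top-A$, the GD iteration is
$$X_{t+1}=X_t-\eta R_tY_t,\qquad Y_{t+1}=Y_t-\eta R_t^\top X_t. \tag{3}$$
Let $U$ be an orthonormal basis of $\operatorname{col}(A)$. We measure the misalignment of $\Psi$ by $K=1/\sigma_r(\Psi^\top U)\ge1$, and assume only that $K$ is finite.

### 2.1 The Reversing Step Size

The step size comes from the planar map
$$F(u,p)=\big(u(1+p),\ p(3-u-p)^2\big). \tag{4}$$

**Definition 1.** Let $(u^{(0)},p^{(0)})=(1,1)$. Let $(u^{(j+1)},p^{(j+1)})$ be the unique preimage of $(u^{(j)},p^{(j)})$ under $F$ whose second coordinate lies in $(0,0.3)$. Set $\gamma_*=4-\lim_ju^{(j)}$.

The values of $u^{(j)}$ are approximately $1,\ 0.79088,\ 0.74974,\ 0.74169,\ 0.74011,\ 0.73980,\dots$, giving $\gamma_*\approx3.2603$. Appendix A.1 shows that the definition makes sense and that $3.243<\gamma_*<3.29$. The proofs need no finer numerical information.

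**Theorem 1 (GD convergence rate).** There are universal constants $a,C>0$ with the following property. Let $0<\delta\le\frac12$, and fix $\gamma$ and $\underline c>0$ with
$$|\gamma-\gamma_*|\le\frac{a\delta}r,\qquad \underline c^2\ge\|A\|\Big(\frac{Kr\log(e\kappa)}\delta\Big)^C.$$
Draw $c$ uniformly from $[\underline c,2\underline c]$, and run (2)–(3) with $\eta=\gamma/c^2$. With probability at least $1-\delta$, there is a time
$$T_0\le C\Big(\log\kappa+\frac{r^2}{\delta^2}\log\frac{c^2}{\|A\|}\Big)$$
such that for all $t\ge T_0$,
$$\operatorname{col}(Y_t)=\operatorname{row}(A),\qquad \operatorname{cond}(Y_t)\le\frac{Cr}\delta,\qquad \|R_t\|_F\le c^2\Big(1-\frac{a\delta^2}{r^2}\Big)^{t-T_0}.$$
If $d=r$, then also $\|X_t\|^2\le\frac12\sigma_r^2(Y_t)$ for all $t\ge T_0$.

**Corollary 1.** Let $\Psi$ be a uniformly random orthonormal frame, independent of $c$, and take $\underline c^2=\|A\|(m\log(e\kappa)/\delta)^C$. With probability at least $1-2\delta$, for every $\epsilon\in(0,1)$ we have $\|R_t\|_F\le\epsilon\|A\|_F$ for all $t\geq T$, where
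$$T=O\Big(\log\kappa+\frac{r^2}{\delta^2}\log\frac m{\delta\epsilon}\Big).$$

The hyperparameters do not depend on $\epsilon$. They require only upper bounds on $\|A\|$ and $\log\kappa$, and overestimates enter the iteration count logarithmically. For $d=r$, the GD bound of Xu et al. already contains the factor $r^2$, and Corollary 1 replaces its multiplicative $\kappa^2$ by an additive $\log\kappa$.

**Remark 1.** All statements concern exact arithmetic. When $d>r$, the surplus directions of $X_t$ stay frozen at an unstable scale. When $d=r$, the limit satisfies $\eta(\|X\|^2+\|Y\|^2)<2$ and is a linearly stable minimizer.

### 2.2 Stable Step Sizes

At a global minimizer, the largest Hessian eigenvalue is $\|X\|^2+\|Y\|^2\ge2\|A\|$. Hence no minimizer is linearly stable unless $\eta\le1/\|A\|$. Stability of the $Y$-update at initialization requires $\eta\le2/c^2$. Under these two conditions, no choice of scale avoids a linear dependence on $\kappa$.

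**Theorem 2 (Lower bound for stable steps).** For $\kappa\ge1$, let
$$A=\begin{pmatrix}1&0\\0&1/(\sqrt2\kappa)\\0&1/(\sqrt2\kappa)\end{pmatrix},\qquad \Psi=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix}.$$
For every $c>0$ and $0<\eta\le\min\{1,2/c^2\}$, the iterates (2)–(3) satisfy $\|R_t\|_F\ge1/(2\kappa)$ for all $t\le\kappa/6$.

This instance has $r=2$ and $K=\sqrt2$, so Theorem 1 reaches the same accuracy in $O(\log(e\kappa))$ iterations.

## 3 Proof Sketch for the Convergence Rate

We compare GD with $r$ scalar problems and show that each one reverses. We then control the coupling between them and finish with a local contraction argument. Complete proofs are in the appendices.

**Proposition 1 (Normal form).** After removing $d-r$ frozen columns, changing orthonormal bases and multiplying both factors by $\sqrt\eta$, the iteration becomes GD with step size $1$ on $X\in\mathbb R^{m\times r}$ and $Y\in\mathbb R^{r\times r}$. Its target and initialization are
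$$B=\binom S{NS},\qquad X_0=\binom{\sqrt\gamma\,I_r}0,\qquad Y_0=0.$$
Here $\|N\|\le K$ and $S=\operatorname{diag}(s_i)$, where $s_i=\eta\sigma_i(\Psi^\top A)\in[\eta\sigma_r(A)/K,\ \eta\|A\|]$.

We use these coordinates for the rest of the section.

### 3.1 Reversal in One Direction

If $N=0$, the iterates are diagonal, and each diagonal entry follows
$$x_{t+1}=x_t-\rho_ty_t,\qquad y_{t+1}=y_t-\rho_tx_t,\qquad \rho_t=x_ty_t-s,\qquad (x_0,y_0)=(\sqrt\gamma,0).$$
Put $u_t=4-x_t^2-y_t^2$, $p_t=\rho_t^2$ and $b_t=y_t^2-x_t^2$. Direct expansion gives
$$u_{t+1}=u_t(1+p_t)+4s\rho_t,\qquad \rho_{t+1}=-\rho_t(3-u_t-p_t-s\rho_t),\qquad b_{t+1}=b_t(1-p_t). \tag{5}$$
Thus $(u_t,p_t)$ follows $F$ up to terms of order $s|\rho_t|$. The imbalance $b_t$ starts negative and changes sign exactly when $p_t>1$. For small $s$, the orbit leaves the fixed point $(4-\gamma,0)$ along the following curve.

**Lemma 1 (Unstable curve).** Let $\gamma\in[3.24,3.3]$. There is a nondecreasing $0.6$-Lipschitz function $g$ on $[0,\infty)$, which is $\frac14$-Lipschitz on $[0,0.3]$ and has $g(0)=4-\gamma$, such that
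$$F(g(p),p)=\big(g(\varphi(p)),\varphi(p)\big)\quad\text{for }p\in[0,0.3],\qquad\text{where }\varphi(p)=p(3-g(p)-p)^2.$$
On $[0,0.3]$ the map $\varphi$ is increasing, $\varphi(p)\ge3p$, and $\varphi(0.29)>1$. Moreover, $|g(1)-1|\lesssim|\gamma-\gamma_*|$.

Let $\bar p=\varphi^{-1}(1)$. Every orbit leaving the fixed point along the curve visits the range $p\in(\bar p,1]$. Our choice of $\gamma$ ensures that the next value of $p$ exceeds $1$ and the one after it does not.

**Lemma 2 (Single crossing).** Let $\omega>0$, $p\in[\bar p+\omega,1-\omega]$ and $|\gamma-\gamma_*|\le a\omega$. Denote the first three $F$-iterates of $(g(p),p)$ by primes. Then
$$p'-1\gtrsim\omega,\qquad 1-p''\gtrsim p-\bar p,\qquad u'''\ge\tfrac52.$$

**Remark 2.** No other $\gamma\in[3.24,3.3]$ gives a single crossing for all $p\in(\bar p,1)$. By uniqueness of the backward orbit, $g(1)=1$ forces $\gamma=\gamma_*$. Also, no crossing can occur once $u>2$, because $2\sqrt p\le4-u$ and $u$ is nondecreasing. If $g(1)>1$, orbits with $p$ just below $1$ have $u'>2$ and never cross. If $g(1)<1$, orbits with $p$ just above $\bar p$ have $p',p''>1$ and $u'''>2$, so they cross twice.

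We must avoid the endpoints of $(\bar p,1]$. Let $z_j=\varphi^{-j}(1)$. Call $s>0$ *$\theta$-regular* if $|\log(s^2/z_j)|\ge\theta$ for all $j\ge0$. The only purpose of randomizing $c$ is to make every $s_i$ regular.

**Lemma 3 (Scalar reversal).** There are universal constants $a_0,a_1\in(0,1)$ with the following property. Let $0<\theta\le0.1$, $|\gamma-\gamma_*|\le a_0\theta$ and $\mu=a_1\theta^2$. If $s\le a_0\theta^2$ is $\theta$-regular, then there is a time $k\lesssim\log(1/s)$ with $2^ks\lesssim s^{1/10}$ such that:

1. For all $t$, we have $x_t^2+y_t^2\le3.4$.
2. For $t\le k$, we have $|y_t|+|\rho_t|\lesssim2.2^{t-k}$.
3. For $t\ge k+60$,
$$\mu\le y_t^2\le1.6,\qquad x_t^2\le|\rho_t|+s\le0.1,\qquad |\rho_t|\lesssim\min\Big\{\frac1{t-k},\ \Big(1-\frac\mu5\Big)^{t-k}\Big\}.$$

The bounds on $y_t^2$ in item 3 do not depend on the size of $s$. This is what removes the condition number.

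### 3.2 Coupling and Linear Convergence

Let $\bar X_t,\bar Y_t,\bar R_t$ be the diagonal matrices formed from $x_t,y_t,\rho_t$ for the targets $s_1,\dots,s_r$. Write the true iterates as
$$X_t=\binom{\bar X_t+P_t}{Z_t},\qquad Y_t=\bar Y_t+Q_t.$$
The iteration is unstable until the last direction has reversed, so a direct Lipschitz estimate would amplify errors by a power of $\kappa$. However, errors involving a direction that has not yet grown are themselves small. A weighted norm captures this and reduces the amplification to a polynomial in the time horizon.

**Lemma 4 (Coupling error).** Suppose Lemma 3 applies to every $s_i$. For $T\ge1$, let $\Lambda=(2T)^C$ and $\xi=\sqrt r\,Ks_1^{1/10}$. If $\Lambda^2\xi\le1$, then $\|(P_t,Q_t,Z_t)\|_F\le\Lambda\xi$ for all $t\le T$.

Once all directions have reversed, we are in the regime of Xu et al. with the factors exchanged.

**Lemma 5 (Local contraction).** Let $0<\mu\le0.1$. Suppose that
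$$\|X_T\|^2\le\frac\mu{16},\qquad \frac\mu2\le\sigma_r^2(Y_T)\le\|Y_T\|^2\le1.65,\qquad \|R_T\|_F\le\frac{\mu^2}{100}.$$
Then for all $t\ge T$,
$$\|X_t\|^2\le\frac\mu8,\qquad \frac\mu4\le\sigma_r^2(Y_t)\le\|Y_t\|^2\le1.7,\qquad \|R_t\|_F\le\Big(1-\frac\mu8\Big)^{t-T}\|R_T\|_F.$$

Theorem 1 follows by combining these lemmas with $\theta=\delta/(5r)$ (Appendix B.4).

## 4 Extension to Linear Neural Networks

Consider a two-layer linear network with inputs $D$, labels $L$ and loss $f(X,Y)=\frac12\|XY^\top D-L\|_F^2$. Suppose the inputs are whitened, so that $DD^\top=I_n$. Then $f$ differs by a constant from (1) with $A=LD^\top$, and Corollary 1 applies directly.

**Corollary 2.** Let $LD^\top$ have rank $r$ and condition number $\kappa$. For any width $r\le d\le m$, run GD with the parameters of Corollary 1. With probability at least $1-2\delta$, it reaches $f-\min f\le\epsilon\|LD^\top\|_F^2$ in $O(\log\kappa+\frac{r^2}{\delta^2}\log\frac m{\delta\epsilon})$ iterations.

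The results of Xu et al. allow unwhitened inputs, but need either width at least $m$ or an initialization computed from the labels. For whitened inputs, Corollary 2 needs neither.

## 5 Conclusion and Future Work

One constant step size beyond the stability limit reverses an unbalanced initialization. In doing so, GD builds an aligned, well-conditioned factor and then converges at a linear rate independent of $\kappa$. Polynomial dependence on $\kappa$ is therefore not intrinsic to constant-step GD on (1).

The result has three restrictions. The factor $r^2$ comes from directions that pass near an exceptional value $z_j$, and we do not know whether constant momentum can remove it. The step size must lie in a window of relative width of order $\delta/r$. Finally, the proof uses exact orthonormality of $\Psi$, and does not cover Gaussian frames or unwhitened inputs.

## References

- P. Beneventano and B. Woodworth (2025). Gradient descent converges linearly to flatter minima than gradient flow in shallow linear networks. arXiv:2501.09137.
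- A. Ghosh, S. M. Kwon, R. Wang, S. Ravishankar and Q. Qu (2025). Learning dynamics of deep linear networks beyond the edge of stability. arXiv:2502.20531.
- L. Jiang, Y. Chen and L. Ding (2023). Algorithmic regularization in model-free overparametrized asymmetric matrix factorization. arXiv:2203.02839.
- A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein and G. Gur-Ari (2020). The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218.
- B. Li, L. Zhang, A. Mokhtari and N. He (2024). On the crucial role of initialization for matrix factorization. arXiv:2410.18965.
- S. Liang and G. Montúfar (2025). Gradient descent with large step sizes: chaos and fractal convergence region. arXiv:2509.25351.
- C. Ma, Y. Li and Y. Chi (2021). Beyond Procrustes: balancing-free gradient descent for asymmetric low-rank matrix sensing. *IEEE Transactions on Signal Processing*.
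- J. Ma, Y. Huang, Y. Chi and Y. Chen (2026). Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474.
- T. Tong, C. Ma and Y. Chi (2021). Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *JMLR*.
- Y. Wang, M. Chen, T. Zhao and M. Tao (2022). Large learning rate tames homogeneity: convergence and balancing effect. *ICLR*.
- R. Ward and T. Kolda (2023). Convergence of alternating gradient descent for matrix factorization. *NeurIPS*.
- J. Wu, P. Bartlett, M. Telgarsky and B. Yu (2024). Large stepsize gradient descent for logistic loss: non-monotonicity of the loss improves optimization efficiency. *COLT*.
- Z. Xu, Y. Wang, T. Zhao, R. Ward and M. Tao (2024). Provable acceleration of Nesterov's accelerated gradient for rectangular matrix factorization and linear neural networks. *NeurIPS*. arXiv:2410.09640.
- T. Ye and S. Du (2021). Global convergence of gradient descent for asymmetric low-rank matrix factorization. *NeurIPS*.

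## A Missing Proofs for the Scalar Dynamics

Derivatives of Lipschitz functions are understood almost everywhere.

### A.1 The Constant $\gamma_*$

Let $\tilde u,\tilde p\in(0,1]$. A preimage $(u,p)$ of $(\tilde u,\tilde p)$ satisfies $u=\tilde u/(1+p)$ and $p\,\tilde q(p)^2=\tilde p$, where $\tilde q(p)=3-p-\tilde u/(1+p)$. On $[0,0.3]$ we have $\tilde q\ge1.93$ and $|\tilde q'|\le1$. Hence $p\,\tilde q(p)^2$ increases strictly from $0$ to more than $1.1$.

The required preimage therefore exists, is unique, and again lies in $(0,1]^2$. It satisfies $p\le\tilde p/3.7$. Thus $u^{(j)}$ decreases to $u_*=\prod_{j\ge1}(1+p^{(j)})^{-1}$.

For $\tilde u=1$, the function $p\,\tilde q(p)^2$ is below $0.99$ at $0.26$ and above $1.01$ at $0.27$. So $p^{(1)}\in(0.26,0.27)$ and $\sum_{j\ge2}p^{(j)}\le0.1$. This gives $u_*\ge e^{-0.1}/1.27>0.71$. In turn $p^{(2)}\ge0.26/2.29^2>0.049$, so $u_*\le1/(1.26\cdot1.049)<0.757$. ∎

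### A.2 Proof of Lemma 1

Let $\mathcal G$ be the set of nondecreasing $\frac14$-Lipschitz functions on $[0,0.3]$ with $g(0)=4-\gamma\in[0.7,0.76]$. For $g\in\mathcal G$, put
$$q(p)=3-g(p)-p,\qquad \varphi(p)=pq(p)^2,\qquad \psi(p)=(1+p)g(p).$$
Then $q\ge2.24-1.25p$, $\varphi'\ge q(q-2.5p)$ and $0\le\psi'\le1.01+p/2$. These inequalities give the following bounds.

| Interval | $q\ge$ | $\varphi'\ge$ | $\psi'\le$ | $\varphi$ at the right endpoint |
|---|---|---|---|---|
| $[0,0.07]$ | $2.15$ | $4.25$ | $1.045$ | $>0.32$ |
| $[0,0.3]$ | $1.865$ | $2.07$ | $1.16$ | $>1.04$ |

In particular, $\varphi(p)\ge3p$ and $\varphi(0.29)\ge0.29\cdot1.865^2>1$.

The function $\psi\circ\varphi^{-1}$ is nondecreasing and $0.6$-Lipschitz on $[0,\varphi(0.3)]$. By the first row, its restriction to $[0,0.3]$ belongs to $\mathcal G$. This defines a map from $\mathcal G$ to itself, which is continuous in the supremum norm because $\varphi'\ge2$. Since $\mathcal G$ is compact and convex, Schauder's theorem gives a fixed point $g$. Extend $g$ by $\psi\circ\varphi^{-1}$ up to $\varphi(0.3)$, and by a constant afterwards. Then $g\circ\varphi=\psi$ on $[0,0.3]$, which is the claimed invariance.

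Now let $u\in[0,1]$, $p\in[0,0.3]$ and $(u',p')=F(u,p)$. We have $u'-g(\varphi(p))=(1+p)(u-g(p))$ and $|p'-\varphi(p)|\le6p|u-g(p)|$. Therefore
$$|u'-g(p')|\le(1+5p)\,|u-g(p)|. \tag{6}$$
Apply (6) along the orbit in Definition 1. Since $\sum_jp^{(j)}<\infty$, we obtain
$$|1-g(1)|\lesssim\lim_j|u^{(j)}-g(p^{(j)})|=|\gamma-\gamma_*|.\qquad∎$$

### A.3 Proof of Lemma 2

Let $\tau=|g(1)-1|$. By Lemma 1, we may choose $a$ so that $\tau\le\omega/100$. Put $v=\sqrt p\ge\sqrt{\bar p}\ge1/2.3$. Then
$$\sqrt{p'}-1=v\,h(v),\qquad h(v)=3-v^2-\frac1v-g(v^2),\qquad h(\sqrt{\bar p})=0.$$
For $v\le0.65$ we have $h'(v)\ge v^{-2}-3.2v\ge0.28$, so $h(v)\ge0.14\,\omega$. For $v\ge0.65$, the bound $g(v^2)\le1+\tau$ gives
$$h(v)\ge\frac{(1-v)(v^2+v-1)}v-\tau\ge0.07(1-v)-\tau\ge0.025\,\omega.$$
In both cases $p'-1\gtrsim\omega$.

Since $g$ is nondecreasing, $g\ge0.7$ and $g(\bar p)(1+\bar p)=g(1)$, we also have
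$$u'-1=g(p)(1+p)-1\ge0.7(p-\bar p)-\tau\ge0.6(p-\bar p).$$

The starting point satisfies $2\sqrt p\le4-g(p)$, so it comes from a real pair $(x,y)$ with $s=0$. By (5), so do its $F$-iterates. Hence
$$2\sqrt{p''}\le4-u''=4-u'(1+p')\le4-2u'.$$
It follows that $1-p''\ge1-\sqrt{p''}\ge u'-1\gtrsim p-\bar p$.

Finally, $u'''\ge u''\ge2$. If $u''<\frac52$, then $u'+p'\le u'(1+p')<\frac52$. In that case $p''=p'(3-u'-p')^2\ge\frac14$, and $u'''\ge2\cdot\frac54$. ∎

### A.4 Proof of Lemma 3

Throughout, $a_0$ is sufficiently small. In particular, $\gamma\in[3.24,3.3]$.

**Step 1: following the curve.** Let $\pi_0=s^2$ and $\pi_{t+1}=\varphi(\pi_t)$. Let $k$ be the first time with $\pi_k>\bar p$. Then $\pi_k\le1$, and for $t<k$ we have $\pi_t\le0.29$ and $\pi_{t+1}\ge3\pi_t$. On $(0,0.3]$,
$$\frac{d\log\varphi}{d\log p}=1-\frac{2p(1+g'(p))}{q(p)}\in[1-1.35p,\ 1]. \tag{7}$$
Put $e_t=u_t-g(p_t)$. We claim that
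$$|e_t|\lesssim s\sqrt{\pi_t},\qquad |\log(p_t/\pi_t)|\lesssim s\qquad\text{for }t\le k. \tag{8}$$

Initially $p_0=\pi_0$ and $|e_0|\le s^2/4$. Suppose $|e_j|\le0.01$ and $|\log(p_j/\pi_j)|\le0.01$ for all $j\le t$, where $t<k$. Then $u_j\in[0,1]$ and $p_j\le0.3$, so (5) and (6) give
$$|e_{j+1}|\le(1+5p_j)|e_j|+Cs\sqrt{\pi_j}.$$
The geometric growth of $\pi_j$ yields the first bound in (8) up to time $t+1$. Next,
$$p_{j+1}=p_j\big(q(p_j)-e_j-s\rho_j\big)^2=\varphi(p_j)\exp\big(O(s\sqrt{\pi_j})\big).$$
By (7), $|\log(p_{t+1}/\pi_{t+1})|\lesssim s\sum_{j\le t}\sqrt{\pi_j}\lesssim s$. The constants do not depend on $t$, so the induction closes for small $s$. This proves (8).

**Step 2: the crossing.** We have $z_{k+1}<\pi_0\le z_k$. By (7), the map $\varphi^k$ multiplies logarithmic distances on this interval by at least $\prod_{j\ge1}(1-1.35z_j)\gtrsim1$. Regularity of $s$ then gives $\pi_k\in[\bar p+\omega,1-\omega]$, where $\omega$ is a universal multiple of $\theta$. Thus Lemma 2 applies with $p=\pi_k$.

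By (5) and (8), the points $(u_t,p_t)$ for $k\le t\le k+3$ are within $O(s)$ of $(g(\pi_k),\pi_k)$ and its first three $F$-iterates. Since $s\le a_0\theta^2$, we obtain
$$1-p_k\gtrsim1-\pi_k,\qquad p_{k+1}-1\gtrsim\theta,\qquad 1-p_{k+2}\gtrsim\pi_k-\bar p,\qquad u_{k+3}\ge2.45.$$
Because $p_t<1$ for $t<k$, we have $b_0\le\dots\le b_k<0$. Also
$$b_k^2=(4-u_k)^2-4(\rho_k+s)^2\ge2.9^2-4.1>4.$$
The numbers $1-\pi_k$ and $\pi_k-\bar p$ are both at least $\omega$, and their sum exceeds $0.7$. Hence
$$b_{k+3}=|b_k|(1-p_k)(p_{k+1}-1)(1-p_{k+2})\gtrsim\theta^2.$$
Fix $a_1$ so that $b_{k+3}\ge e^{10}\mu$. This choice remains valid when $a_0$ is decreased, so we may assume $s\le\mu/400$.

**Step 3: bounds before the crossing.** For $t\le k+3$ we have $u_t\ge0.7-O(s)$, which gives item 1 at these times.

We have $q(p)\ge2.2$ for $p\le0.03$, and at most three of $\pi_0,\dots,\pi_{k-1}$ exceed $0.03$. So $\sqrt{\pi_t}\lesssim2.2^{t-k}$ for $t\le k$. At these times $x_t^2\ge|b_t|\ge2$, and therefore $|y_t|\le|\rho_t|+s\lesssim\sqrt{\pi_t}$. This proves item 2.

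Taking $t=0$ gives $2.2^k\lesssim1/s$. The two bounds on $k$ follow, since $\log2/\log2.2<0.9$.

**Step 4: bounds after the crossing.** Let $t_0=k+3$ and $\ell_t=x_t^2+y_t^2$, so $\ell_{t_0}\le1.55$. We show by induction that $\ell_t\le1.6$ and $b_t\ge\mu$ for all $t\ge t_0$.

While these bounds hold, $\ell_t\ge\mu$ and $|\rho_t|\le\ell_t/2+s\le\min\{0.81,\ell_t\}$. By (5), $\rho_{t+1}=\rho_t(1-\ell_t+\rho_tx_ty_t)$, where $-s^2/4\le\rho_tx_ty_t\le0.405\,\ell_t$. Thus
$$|\rho_{t+1}|\le\Big(1-\frac{\ell_t}5\Big)|\rho_t|\le\Big(1-\frac{\max\{|\rho_t|,\mu\}}5\Big)|\rho_t|.$$
Iterating gives
$$|\rho_{t_0+j}|\le\min\Big\{\frac5{j+6},\ \Big(1-\frac\mu5\Big)^j\Big\}. \tag{9}$$
Summed from $t_0$, these bounds give $\sum p_j\le5$ and $\sum|\rho_j|\le5/\mu$. Since $p_j\le0.66$, we have $1-p_j\ge e^{-2p_j}$. Now (5) yields
$$b_{t+1}\ge e^{-10}b_{t_0}\ge\mu,\qquad \ell_{t+1}\le1.55+\frac{20s}\mu\le1.6,$$
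which completes the induction.

Finally, $b_t>0$ implies $x_t^2\le|x_ty_t|\le|\rho_t|+s$. Together with (9), this proves item 3 and the rest of item 1. ∎

## B Missing Proofs for the Matrix Dynamics

### B.1 Proof of Proposition 1

GD commutes with right multiplication of both factors by an orthogonal matrix. Using the SVD of the rank-$r$ matrix $\Psi^\top A$, we may therefore assume
$$\Psi=(\Psi_1,\Psi_2),\qquad \eta\Psi_1^\top A=SV^\top,\qquad \Psi_2^\top A=0,$$
where $V\in\mathbb R^{n\times r}$ is an orthonormal basis of $\operatorname{row}(A)$.

The following properties hold at $t=0$:

- The last $d-r$ columns of $X_t$ and $Y_t$ are $c\Psi_2$ and $0$.
- The first $r$ columns of $X_t$ are orthogonal to $\Psi_2$.
- The columns of $Y_t$ lie in $\operatorname{col}(V)$.

They imply $\Psi_2^\top R_t=0$ and $R_t=R_tVV^\top$, so (3) preserves them.

Remove the last $d-r$ columns. Replace $(X_t,Y_t,A)$ by $(\sqrt\eta X_t,\sqrt\eta V^\top Y_t,\eta AV)$, and use an orthonormal basis of $\mathbb R^m$ that begins with $\Psi_1$. This gives the stated form and multiplies $\|R_t\|_F$ by $\eta$. Every $v\in\operatorname{col}(A)$ satisfies $\|v\|\le K\|\Psi_1^\top v\|$. Hence $\|N\|\le\|BS^{-1}\|\le K$ and $s_r\ge\eta\sigma_r(A)/K$. ∎

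### B.2 Proof of Lemma 4

We suppress $t$, mark the next iterate by $+$, and use subscripts $i,j$ for the $r$ directions. Let $\Delta=P\bar Y+\bar XQ^\top+PQ^\top$. Subtracting the scalar recursions from GD gives
$$\begin{aligned}
P^+&=\big[P(I-\bar Y^2)-\bar XQ^\top\bar Y-\bar RQ\big]-PQ^\top\bar Y-\Delta Q,\\
Q^+&=\big[Q(I-\bar X^2)-\bar YP^\top\bar X-\bar RP\big]-QP^\top\bar X-\Delta^\top P-YZ^\top Z+SN^\top Z,\\
Z^+&=\big[Z(I-\bar Y^2)\big]-ZY^\top Q-ZQ^\top\bar Y+NSY.
\end{aligned} \tag{10}$$
We call the bracketed terms the linear part and the others the remainder.

**Weights.** Let $k_i$ be the time given by Lemma 3 for $s_i$. Call direction $i$ *dormant* if $t<k_i$, *active* if $k_i\le t<k_i+60$, and *reversed* afterwards. Set
$$w_i=\min\{1,2^{t-k_i}\},\qquad \lambda_i=\frac{w_i}{w_i^+},\qquad \nu_i=\frac1{1+|t-k_i|},\qquad W=\operatorname{diag}(w_i).$$
Thus $\lambda_i=\frac12$ for dormant directions and $\lambda_i=1$ otherwise. Lemma 3 gives
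$$\frac{|\rho_i|}{w_i}\lesssim\nu_i,\qquad \frac{s_i}{w_i}\lesssim s_1^{1/10},\qquad \frac{|y_i|}{w_i}\lesssim\begin{cases}\nu_i&\text{if }i\text{ is dormant},\\1&\text{always}.\end{cases} \tag{11}$$
Define weighted errors by
$$P=W^2\hat PW^2,\qquad Q=W\hat QW^2,\qquad Z=\hat ZW^2,$$
and let $\varepsilon_t=\|(\hat P,\hat Q,\hat Z)\|_F$. Then $\varepsilon_0=0$ and $\|(P,Q,Z)\|_F\le\varepsilon_t$.

**Linear part.** In weighted coordinates, the linear part sends $(\hat P_{ij},\hat Q_{ji})$ to
$$\lambda_i^2\begin{pmatrix}\lambda_j^2&0\\0&\lambda_j\end{pmatrix}\left[\begin{pmatrix}1-y_j^2&-x_iy_j/w_j\\-x_iy_jw_j&1-x_i^2\end{pmatrix}\binom{\hat P_{ij}}{\hat Q_{ji}}-\binom{(\rho_i/w_i)\hat Q_{ij}}{\rho_jw_j\hat P_{ji}}\right].$$
It therefore splits into fixed orthogonal blocks, one for each unordered pair $\{i,j\}$, including $i=j$. By (11), the terms containing $\rho$ contribute $O(\nu_i+\nu_j)$ to the norm of a block. We bound the remaining $2\times2$ matrix, including its prefactors, in three cases.

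- *One of $i,j$ is active.* The norm is $O(1)$, and $\nu_i+\nu_j\ge1/60$.
- *Direction $j$ is dormant and $i$ is not active.* The off-diagonal entries are $O(\nu_j)$. The diagonal entries have absolute values at most $2.4/4$ and $\max\{2.4/8,1/2\}$.
- *Direction $j$ is reversed and $i$ is not active.* The matrix is $\lambda_i^2(I-vv^\top)$ with $v=(y_j,x_i)^\top$. If $i$ is dormant, then $\lambda_i^2=\frac14$ and $\|v\|^2\le5$. If $i$ is reversed, then $\|v\|^2\le1.7$. Either way the norm is at most $1$.

Each block thus has norm at most $1+C(\nu_i+\nu_j)$. Column $j$ of $\hat Z$ is multiplied by $\lambda_j^2(1-y_j^2)$, which has absolute value at most $1$ unless $j$ is active, and at most $2.4$ always. Since $\sum_{t<T}\nu_i(t)\lesssim\log(2T)$, every product of consecutive linear parts up to time $T$ has norm at most $M=(2T)^C$.

**Remainder.** Suppose $\varepsilon_t\le1$. Write $\bar Y=W\hat Y$, $S=W\hat S$ and $Y=W\tilde Y$. Here $\hat Y$ and $\hat S$ are diagonal, $\|\hat Y\|,\|\tilde Y\|\lesssim1$, and $\|\hat S\|\lesssim s_1^{1/10}$. Also $\Delta=W^2\hat\Delta W$ with $\|\hat\Delta\|_F\lesssim\varepsilon_t$. The three remainders in (10) equal
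$$\begin{aligned}
&-W^2\big(\hat PW^4\hat Q^\top\hat Y+\hat\Delta W^2\hat Q\big)W^2,\\
&-W\big(\hat QW^4\hat P^\top\bar X+\hat\Delta^\top W^4\hat P+\tilde YW^2\hat Z^\top\hat Z-\hat SN^\top\hat Z\big)W^2,\\
&-\big(ZY^\top W\hat Q+ZW^2\hat Q^\top\hat Y-N\hat S(\hat Y+W^2\hat Q)\big)W^2.
\end{aligned}$$
Inside the parentheses, the terms containing $\hat S$ have Frobenius norm $O(\xi)$, and the others have norm $O(\varepsilon_t^2)$. The weights are nondecreasing in time, so the remainder has weighted norm $O(\varepsilon_t^2+\xi)$ at time $t+1$.

**Induction.** For $t\le T$, as long as the earlier errors are at most $1$,
$$\varepsilon_t\le CM\sum_{j<t}(\varepsilon_j^2+\xi).$$
Choose the exponent in $\Lambda$ so that $\Lambda\ge2CMT$. If $\varepsilon_j\le\Lambda\xi$ for all $j<t$, then $\Lambda^2\xi\le1$ implies $\varepsilon_j\le1$ and $\varepsilon_j^2\le\xi$. Hence $\varepsilon_t\le\Lambda\xi$. ∎

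### B.3 Proof of Lemma 5

The residual satisfies
$$R_{t+1}=R_t-X_tX_t^\top R_t-R_tY_tY_t^\top+R_tY_tX_t^\top R_t.$$
Suppose the conclusions hold up to time $t$. Since $Y_t$ is square, the self-adjoint operator $R\mapsto X_tX_t^\top R+RY_tY_t^\top$ has spectrum in $[\mu/4,1.72]$. Therefore
$$\|R_{t+1}\|_F\le\Big(1-\frac\mu4+\|R_t\|_F\Big)\|R_t\|_F\le\Big(1-\frac\mu8\Big)\|R_t\|_F.$$
Between times $T$ and $t+1$, each factor moves by at most
$$\sqrt{1.7}\cdot\frac8\mu\cdot\frac{\mu^2}{100}\le\min\{0.035\sqrt\mu,\ 0.011\}.$$
Weyl's inequality then gives the singular value bounds at time $t+1$. ∎

### B.4 Proof of Theorem 1

Set $\theta=\delta/(5r)\le0.1$ and $\mu=a_1\theta^2$. Take $a\le a_0/5$, so that $|\gamma-\gamma_*|\le a_0\theta$.

**Regularity.** For each $i$, the variable $\log s_i^2$ equals a constant minus $4\log c$. It ranges over an interval of length $4\log2$ and has density at most $\frac12$. The points $\log z_j$ are at least $\log3$ apart, so at most three of them lie within $\theta$ of that interval. Hence $s_i$ fails to be $\theta$-regular with probability at most $3\theta$. With probability at least $1-\delta$, all $s_i$ are regular, and we work on this event.

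**Scale.** Put $\chi=c^2/\|A\|$ and $J=Kr\log(e\kappa)/\delta\ge2$. By assumption $\chi\ge J^{C_1}$, for a universal $C_1$ that we are free to enlarge. Proposition 1 gives
$$\frac1{K\kappa\chi}\le s_i\le\frac4\chi.$$
For large $C_1$, Lemma 3 therefore applies to every $s_i$. By its item 3, we can choose
$$T_0=\max_ik_i+\Big\lceil\frac C\mu\log\frac r\mu\Big\rceil$$
so that all directions are reversed at time $T_0$ and $\|\bar R_{T_0}\|_F\le\mu^2/200$. Since $k_i\lesssim\log(K\kappa\chi)$, this $T_0$ obeys the bound in the theorem. It also satisfies $T_0\le J^C\log\chi$.

With $T=T_0$ in Lemma 4, we have
$$\frac{\Lambda^2\xi}{\mu^2}\le J^C(\log\chi)^C\chi^{-1/10},$$
where $C$ does not depend on $C_1$. For large $C_1$, the right side is below any prescribed universal constant for all $\chi\ge J^{C_1}$.

**Conclusion.** By Lemma 4, the iterates at time $T_0$ are within $\Lambda\xi$ of the diagonal ones. Moreover,
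$$R_{T_0}=\binom{\bar R_{T_0}+\Delta}{ZY^\top-NS},\qquad\text{so}\qquad \|R_{T_0}\|_F\le\frac{\mu^2}{200}+C\Lambda\xi.$$
Lemma 3 also gives $\|\bar X_{T_0}\|^2\le\mu^2/200+s_1$ and $\mu I\preceq\bar Y_{T_0}^2\preceq1.6I$. All hypotheses of Lemma 5 therefore hold at time $T_0$. Its conclusions give the theorem in the original coordinates, because $1/\eta\le c^2$ and $\mu=a_1\delta^2/(25r^2)$. ∎

### B.5 Proof of Corollary 1

Write $\Psi=\Phi(\Phi^\top\Phi)^{-1/2}$, with $\Phi\in\mathbb R^{m\times d}$ standard Gaussian. Let $G$ be the top $r\times r$ block of the standard Gaussian matrix $\Phi^\top U$. Then $K\le\|\Phi\|_F\|G^{-1}\|_F$.

The norm of each row of $G^{-1}$ is the reciprocal of the distance from one column of $G$ to the span of the others. That distance is distributed as $|\mathcal N(0,1)|$. A union bound gives $\|G^{-1}\|_F\le2r^{3/2}/\delta$ with probability at least $1-\delta/2$. Markov's inequality gives $\|\Phi\|_F^2\le2md/\delta$ with the same probability. Hence $K\le3(m/\delta)^3$ with probability at least $1-\delta$, and Theorem 1 applies.

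With $v=r^2/\delta^2$, the resulting iteration count is $O\big(\log\kappa+v\log\frac{m\log(e\kappa)}{\delta\epsilon}\big)$. The inequality $v\log\log(e\kappa)\le\log(e\kappa)+v\log v$ gives the stated form. ∎

## C Proof of Theorem 2

The two columns of the factors evolve independently. After multiplying both factors by $\sqrt\eta$, write their second columns as $(0,\mathbf x_t)$ and $(0,y_t)$, with $\mathbf x_t\in\mathbb R^2$. Then
$$\mathbf x_{t+1}=\mathbf x_t-y_t\mathbf r_t,\qquad y_{t+1}=y_t-\mathbf r_t^\top\mathbf x_t,\qquad \mathbf r_t=y_t\mathbf x_t-\mathbf b.$$
Here $\mathbf b$ is parallel to $(1,1)$ and has norm $\beta=\eta/\kappa\le1/\kappa$. The initial values are $\mathbf x_0=(\sqrt\gamma,0)$ and $y_0=0$, with $\gamma=\eta c^2\le2$. We consider times $t\le1/(6\beta)$.

Let $\ell_t=\|\mathbf x_t\|^2+y_t^2$. Whenever $\ell_t\le3$,
$$\ell_{t+1}-\ell_t\le-4\mathbf r_t^\top(\mathbf r_t+\mathbf b)+\ell_t\|\mathbf r_t\|^2\le4\beta\|\mathbf r_t\|-\|\mathbf r_t\|^2\le4\beta^2.$$
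So $\ell_t\le2+\beta\le3$ throughout. Next,
$$\mathbf r_{t+1}=\big((1-y_t^2)I-\mathbf x_t\mathbf x_t^\top\big)\mathbf r_t+y_t(\mathbf r_t^\top\mathbf x_t)\mathbf r_t.$$
Whenever $\|\mathbf r_t\|\le2\beta$, this gives $\|\mathbf r_{t+1}\|\le(1+4\beta)\|\mathbf r_t\|$. By induction, $\|\mathbf r_t\|\le e^{2/3}\beta<2\beta$ throughout.

As long as the earlier iterates satisfy $\|\mathbf x_j-\mathbf x_0\|\le\sqrt\gamma/4$, the updates give
$$|y_t|\le2.5\sqrt\gamma\,\beta t,\qquad \|\mathbf x_t-\mathbf x_0\|\le2.5\sqrt\gamma\,\beta^2t^2<\frac{\sqrt\gamma}4.$$
Hence this bound also persists, and $\mathbf x_t$ makes an angle of at most $\arcsin\frac14<15^\circ$ with $(1,0)$. The line spanned by $\mathbf x_t$ therefore makes an angle of at least $30^\circ$ with $\mathbf b$, so $\|\mathbf r_t\|\ge\beta/2$. Dividing by $\eta$ gives $\|R_t\|_F\ge1/(2\kappa)$ for all $t\le1/(6\beta)$, and $1/(6\beta)\ge\kappa/6$. ∎
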